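\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Second-Order Optimal EEE Coalescing for a Class of Long-Range Dependent Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ethernet traffic is long-range dependent, but the known limits on the energy that frame coalescing can save at a given average delay assume independent interarrival times. This paper finds the limit to second order, as the target delay $\tau$ grows at a fixed load $\rho$, for a class of traffic with Hurst parameter $1/2<H<1$ and finite moments of all orders. The class includes frame sequences driven by Gaussian fractional ARIMA processes. We optimize over all causal coalescers for a FIFO interface that sleeps exactly when its buffer is empty. The longest achievable average inactive period, which determines the minimum energy, exceeds $2\tau$ by a term of order $\tau^{2H-1}$. We obtain its exact coefficient as an integral of the Hurwitz zeta function, and we attain it with a timer corrected by an explicit linear filter of past traffic. A plain timer gains none of this term. With independent frame sizes, a queue threshold gains a fraction of it that vanishes as $\rho\to0$, and a threshold adapted to the recent arrival rate does worse than the timer at light loads.
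\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{n} Energy Efficient Ethernet (EEE) interface saves energy by resting in a low power idle (LPI) mode. Every visit to this mode costs two transitions at about full power, so it pays to hold frames back and send them in bursts~\cite{christensen}. A \emph{coalescer} decides how long to wait. The usual ones wake the interface when a timer expires or when the queue reaches a threshold.

Herrería-Alonso, Rodríguez-Pérez, Fernández-Veiga and López-García~\cite{source} asked how much energy any coalescer can save at a target average delay $\tau$. Energy consumption decreases with the average length $D$ of the inactive periods. For fixed traffic with independent interarrival times, their bound has the form $D\le2\tau+O(1)$. Timers and thresholds come close to it, and they concluded that, unless the target is very stringent, more elaborate techniques are not worth pursuing. For dependent traffic, their evidence comes from simulation. Ethernet traffic, however, is the standard example of long-range dependence~\cite{leland}. Its past helps to predict its future at every time scale, including that of the coalescing cycle.

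This paper answers the question for large $\tau$ and for a class of long-range dependent traffic with finite moments (Assumption~\ref{as:traffic}). Let $a$ be the mean difference between an interarrival time and a service time, and let the sum of $n$ such differences have variance asymptotic to $\sigma^2n^{2H}$. For a FIFO interface that sleeps exactly when its buffer is empty, we prove that the optimum over all causal coalescers is
\begin{equation}
\label{eq:main}
D^*(\tau)=2\tau+\bigl(K(H,\rho)+o(1)\bigr)\frac{\sigma^2}{a^{2H}}(2\tau)^{2H-1},\qquad\tau\to\infty,
\end{equation}
where
\begin{equation}
\label{eq:K}
K(H,\rho)=\frac{\Gamma(2H+1)\sin\pi H}{\Gamma(H+\frac12)^2}
\int_\rho^\infty\Bigl[(H-\tfrac12)\,\zeta(\tfrac32-H,s)+(s-1)_+^{H-1/2}\Bigr]^2\dd s
\end{equation}
and $\zeta$ is the Hurwitz zeta function. Since $K>0$, no bound of the form $2\tau+O(1)$ holds for this traffic. The load is the lower limit of the integral because a fraction $\rho$ of the frames of a cycle arrives after the wake-up has been ordered.

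We also give a coalescer that attains~\eqref{eq:main}, and a formula for the second-order term of coalescers that respond linearly to traffic fluctuations. The formula covers timers and, with independent frame sizes, static and adaptive thresholds. None of these is optimal.

Section~\ref{sec:related} discusses earlier work and Sect.~\ref{sec:model} sets out the models. The new coalescer is described in Sect.~\ref{sec:filter}. Section~\ref{sec:analysis} analyzes an arbitrary coalescer, and Sect.~\ref{sec:bound} deduces~\eqref{eq:main}. The usual techniques are evaluated in Sect.~\ref{sec:eval}. Recommendations and conclusions follow in Sect.~\ref{sec:recommend} and~\ref{sec:conclusions}.

\section{Related Work}
\label{sec:related}

\subsection{EEE Coalescing}

The energy and delay of timers and thresholds have been modeled for Poisson and renewal arrivals~\cite{gig1,pan}. The closest work is~\cite{source}, from which we take the question, the interface model and the idea of retuning the coalescer in each cycle from traffic measurements. The idea of exploiting self-similarity to predict EEE traffic appears in~\cite{cenedese}, where a particular strategy is designed and analyzed. We know of no earlier matching upper and lower bounds over all causal coalescers with long-range dependent input.

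\subsection{Optimal Control and Long Memory Models}

For the M/G/1 queue with a removable server, the optimality of queue thresholds goes back to Heyman~\cite{heyman} and Bell~\cite{bell}. Sobel~\cite{sobel} studied policies based on the queue length for more general input. Recent work on batching finds the optimal online policy and competitive ratio for Poisson TCP acknowledgment~\cite{lu} and studies the benefit of lookahead~\cite{christou}. Our coalescers have no lookahead, and their state is the whole traffic history.

Several of our tools are borrowed. The martingale projections used to describe long memory follow Ho and Hsing~\cite{ho} and Wu~\cite{wu}. We use the Mandelbrot--Van Ness representation of fractional Brownian motion~\cite{mvn}, and our filter is built from its prediction kernel~\cite{gripenberg}. The potential in Lemma~\ref{lem:noise} is a perturbed test function in the sense of~\cite{kushner}. The argument for the existence of long-run averages is a standard one for point-shifts~\cite{baccelli}.

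\section{Energy Consumption and Traffic Models}
\label{sec:model}

Frame $n\in\mathbb Z$ arrives at time $A_n$ and has service time $S_n$. Let $A_0=0$ and $I_n=A_{n+1}-A_n$. The sequence $(I_n,S_n)$ is stationary, with means $1/\lambda$ and $1/\mu$ and load $\rho=\lambda/\mu\in(0,1)$. Put
\[
a=\frac1\lambda-\frac1\mu=\frac{1-\rho}{\lambda},\qquad Y_n=I_n-S_n-a .
\]
Frame $0$ finds the interface empty and asleep. Earlier frames serve only as observable history.

\subsection{Energy Consumption}

An active interface sends frames in FIFO order until its buffer is empty. It then makes a transition of length $T_{\mathrm s}$ to the LPI mode, where it stays until the coalescer orders a wake-up. Waking takes $T_{\mathrm w}$. A coalescer is \emph{causal} if its orders depend only on the arrival times and sizes seen so far and on independent randomization. It may know the law of the traffic.

Let $W_i$ be the queuing delay of frame $i$ and $M_n$ the number of wake-ups until frame $n-1$ is sent. We define
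\[
\overline W=\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\E W_i,\qquad
\nu=\limsup_{n\to\infty}\frac{\E M_n}{n},\qquad D=\frac a\nu .
\]
Thus $D$ is the average inactive period, including both transitions. As in~\cite{source,gig1}, transitions consume full power and the LPI mode consumes a fraction $\varphi_{\mathrm{off}}<1$ of it. The normalized consumption is then
\begin{equation}
\label{eq:energy}
\varphi=\rho+(1-\rho)\varphi_{\mathrm{off}}+(1-\rho)(1-\varphi_{\mathrm{off}})\frac{T_{\mathrm s}+T_{\mathrm w}}{D}.
\end{equation}
We write $D^*(\tau)$ for the supremum of $D$ over causal coalescers with $\overline W\le\tau$.

\subsection{Long-Range Dependent Traffic}

Let $(I_n,S_n)$ be a fixed function of $(\omega_n,\omega_{n-1},\ldots)$, where the $\omega_j$ are i.i.d. Let $\F_n$ be generated by $(\omega_j)_{j\le n}$ and the randomization of the coalescer. Put $\Pi_jU=\E[U|\F_j]-\E[U|\F_{j-1}]$. Fix $H\in(1/2,1)$ and $d=H-1/2$.

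\begin{assumption}
\label{as:traffic}
$I_n$ and $S_n$ are positive and have finite moments of all orders. There are $\beta\ne0$ and variables $\varepsilon_n=\varepsilon(\omega_n)$, with mean $0$, variance $1$ and finite moments of all orders, such that for all $p\ge2$ and $m\ge1$
\[
\|\Pi_0I_m\|_p\le C_pm^{d-1},\qquad
\|\Pi_0Y_m-b_m\varepsilon_0\|_p\le C_pm^{2d-3/2},\qquad b_m=\beta d\,m^{d-1}.
\]
\end{assumption}

For example, let $Z_n=\sum_{m\ge0}c_m\varepsilon_{n-m}$ be Gaussian with unit variance, $c_0\ne0$ and $c_m=cm^{d-1}+O(m^{d-2})$, $c\ne0$. Fractional ARIMA processes have this form. Let $\xi_n$ be i.i.d.\ and independent of $Z$. The assumption holds whenever $I_n$ and $S_n$ are positive functions of $(Z_n,\xi_n)$ with finite moments and $\E[Y_0Z_0]\ne0$. The interarrival times can therefore have any nondegenerate positive law with finite moments, and the frame sizes can be bimodal.

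To check this, let $f$ be either function and put $f_m(z)=\E f(z+\sum_{j<m}c_j\varepsilon_j,\xi_0)$. Then $\Pi_0f(Z_m,\xi_m)$ is $f_m(\hat Z+c_m\varepsilon_0)$ minus its average over $\varepsilon_0$, where $\hat Z=\E[Z_m|\F_{-1}]$ has variance $O(m^{2d-1})$. Differentiating the Gaussian density and applying Cauchy--Schwarz gives $|f_m''(z)|\le Ce^{Cz^2}$ and $f_m'(0)=\E[Z_0f(Z_0,\xi_0)]+O(m^{2d-1})$. By Taylor's formula, the projection is $\E[Z_0f(Z_0,\xi_0)]c_m\varepsilon_0+O(m^{d-1}m^{d-1/2})$ in $L^p$ as $m\to\infty$, as required.

Set $b_m=0$ for $m\le0$, and let $X_n=\sum_mb_m\varepsilon_{n-m}$ be the linear part of $Y_n$. For an interval $J$, deterministic weights $|h_i|\le1$ and centered functions $U_i$ of the traffic, Burkholder's inequality gives $\|\sum_{J}h_iU_i\|_p^2\le C_p\sum_j(\sum_{J}\|\Pi_jU_i\|_p)^2$. Hence, for some $H'\in(1/2,H)$,
\begin{equation}
\label{eq:mom}
\Bigl\|\sum_{i\in J}h_iU_i\Bigr\|_p\le
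\begin{cases}
C_p|J|^{H}&\text{if }U_i=I_i-1/\lambda,\ Y_i\text{ or }X_i,\\
C_p|J|^{H'}&\text{if }U_i=Y_i-X_i.
\end{cases}
\end{equation}
In particular $\mathrm{Var}(Y_1+\dots+Y_n)\sim\sigma^2n^{2H}$ with $\sigma^2=\beta^2c_H$, where~\cite{mvn}
\[
g(s)=s^d-(s-1)_+^d,\qquad c_H=\int_0^\infty g(s)^2\dd s=\frac{\Gamma(H+\frac12)^2}{\Gamma(2H+1)\sin\pi H}.
\]

\section{Filter-based Coalescing}
\label{sec:filter}

Throughout the paper, $N$ is a large integer, the nominal number of frames in a cycle. We set
\[
P=aN,\qquad\gamma=\frac{1+H}2,\qquad
m_0=\lfloor(1-\rho)N-2\lambda N^\gamma\rfloor,\qquad
m_1=\lceil(1-\rho)N+2\lambda N^\gamma\rceil .
\]

\subsection{Linear Coalescers}

A \emph{filter} is a piecewise continuous function $h$ on $(0,\infty)$ with $|h(u)|\le C\min(u^{-d},u^{-1})$. Its output for a cycle whose first frame is $x$ is
\[
R_x=\sum_{m=1}^{N^2}h(m/N)\,Y_{x+m_0-m}.
\]
Let $R_x^X$ be the same sum with $X$ in place of $Y$. Applying~\eqref{eq:mom} to dyadic ranges of $m$ gives
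\begin{equation}
\label{eq:R}
\|R_x\|_p\le C_pN^H,\qquad\|R_x-R_x^X\|_p\le C_pN^{H'}.
\end{equation}

The \emph{filter-based coalescer} works as follows. When the first frame $x$ of a cycle arrives, it waits for $P-N^\gamma-T_{\mathrm w}$. If frame $x+m_0$ has arrived by then and $|R_x|\le N^\gamma$, it sets $V_x=P+R_x$. Otherwise it sets $V_x=P$. It orders the wake-up at time $A_x+V_x-T_{\mathrm w}$, so that $W_x=V_x$.

More generally, consider causal coalescers indexed by $N$ that order wake-ups only with a nonempty buffer. Suppose that $W_x=V_x$ whenever $x$ is the first frame of a cycle, where $V_x$ is a fixed function of the traffic seen from frame $x$. We say that the family \emph{has filter $h$} if, for some $\eta>0$ and all $p$,
\begin{equation}
\label{eq:linear}
\|V_x-P-R_x\|_p\le C_pN^{H-\eta}.
\end{equation}
The filter-based coalescer satisfies~\eqref{eq:linear}. Indeed, by~\eqref{eq:mom} and~\eqref{eq:R}, the probability of its fallback decays faster than every power of $N$.

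\subsection{The Optimal Filter}

Define, for $s>0$,
\begin{equation}
\label{eq:psi}
\psi(s)=\lim_{M\to\infty}\Bigl[d\sum_{l=0}^{M-1}(s+l)^{d-1}-(s+M)^d+s^d\Bigr]=d\,\zeta(1-d,s)+s^d,\qquad k=g-\psi .
\end{equation}
The bracket lies between $0$ and $ds^{d-1}$. For a filter $h$ and $s>\rho$, put
\[
k_h(s)=d\int_0^{s-\rho}h(u)(s-\rho-u)^{d-1}\dd u .
\]
The constant~\eqref{eq:K} and its counterpart for $h$ are
\begin{equation}
\label{eq:Kh}
K=\frac1{c_H}\int_\rho^\infty k^2,\qquad K_h=K-\frac1{c_H}\int_\rho^\infty(k_h-k)^2 .
\end{equation}
We will show that a family with filter $h$ achieves~\eqref{eq:main} with $K_h$ in place of $K$. The best choice is
\begin{equation}
\label{eq:hstar}
h^*(u)=\ind\{u\le1-\rho\}+\frac{\sin\pi d}{\pi u^d}\lim_{M\to\infty}
\Bigl[\int_0^{\rho+M}\frac{t^d}{t+u}\dd t-\sum_{l=0}^{M-1}\frac{(\rho+l)^d}{\rho+l+u}\Bigr].
\end{equation}

\begin{lemma}
\label{lem:kernel}
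The function $h^*$ is a filter and $k_{h^*}=k$ on $(\rho,\infty)$. Moreover, $\int_0^\infty(g^2-2g\psi)=0$.
\end{lemma}

\begin{IEEEproof}
The function $t\mapsto t^d/(t+u)$ is unimodal and at most $\min(t^{d-1},u^{d-1})$. The bracket in~\eqref{eq:hstar} is bounded in absolute value by the integral of this function over $(0,\rho)$ plus its variation on $[\rho,\infty)$, hence by $C\min(1,u^{d-1})$. The same estimate on $[\rho+M,\infty)$ gives uniform convergence. So $h^*$ is a filter. Euler's integral
\[
\frac{\sin\pi d}{\pi}\int_0^y\frac{t^d\,(y-u)^{d-1}}{u^d\,(t+u)}\dd u=(t+y)^{d-1},
\]
with $y=s-\rho$, and dominated convergence now give
\[
k_{h^*}(s)=y^d-(s-1)_+^d+\lim_{M\to\infty}\Bigl[(s+M)^d-y^d-d\sum_{l=0}^{M-1}(s+l)^{d-1}\Bigr]=k(s).
\]

A standard fractional Brownian motion $B(t)$ is $c_H^{-1/2}$ times the integral of the kernel $(s+t-1)_+^d-(s-1)_+^d$ against white noise in $s$~\cite{mvn}. Let $U$ be a finite linear combination of values $B(t)$ with $t\le1$. Let $f$ be its kernel and $C_U(t)=\mathrm{cov}(U,B(t))$. By~\eqref{eq:psi} and dominated convergence,
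\begin{equation}
\label{eq:cov}
\frac1{c_H}\int_0^\infty fk=\lim_{M\to\infty}\Bigl[C_U(M+1)-\sum_{l=1}^MC_U'(l)\Bigr].
\end{equation}
For $U=B(1)$ we have $f=g$ and $C_U(t)=\frac12(1+t^{2H}-(t-1)^{2H})$ for $t\ge1$. The sum telescopes to $HM^{2H-1}$, so the limit is $1/2$. This is the last assertion.
\end{IEEEproof}

\section{Average Queuing Delay of an Arbitrary Coalescer}
\label{sec:analysis}

Fix a causal coalescer and a horizon of $n$ frames. We charge $aN^2/2$ units of delay per wake-up and study
\begin{equation}
\label{eq:L}
\Lg=\frac Nn\,\E\Bigl[\sum_{i=0}^{n-1}W_i+\frac{aN^2}2M_n\Bigr]-aN^2 .
\end{equation}
The aim is to write $\Lg$ as a mean square minus a constant. The total delay of a cycle fluctuates by about $N^{1+H}$, while the constant has the smaller order $N^{2H}$. A Gaussian limit theorem for the traffic is therefore not enough. Causality is used only in the following form: the orders issued before $A_{j+1}$ are determined by $\F_j$.

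\subsection{Cells}

Frame $x$ is a \emph{true cut} if $x=0$ or if it arrives after frame $x-1$ has left. Thus
\begin{equation}
\label{eq:lindley}
0\le W_i<a+Y_i\quad\text{if $i+1$ is a true cut},\qquad W_{i+1}=W_i-a-Y_i\quad\text{otherwise}.
\end{equation}
If $x$ is a cut and $(x,x+3N]$ contains no true cut, we declare $x+3N$ a \emph{virtual cut}. Consecutive cuts $x<x'$ delimit a \emph{cell} $[x,x')$. Its excess length is $w=x'-x-N\in(-N,2N]$, and frame $i$ has rank $r_i=i-x+1$ in it. Both $r_i$ and the event that $i$ is a cut are $\F_{i-1}$-measurable. For a quantity $U$ attached to cells, put
\[
\av U=\frac Nn\,\E\sum_{\text{cells with }x<n}U,\qquad\En=N^{-2H}\av{w^2}.
\]

We use two conventions. First, $n\ge n_0(N)$ is so large that boundary terms whose expectations are bounded in $n$ can be ignored. An error is \emph{small} if it is $o(1)(1+\En)N^{2H}$ as $N\to\infty$, uniformly in the coalescer and in $n\ge n_0(N)$.

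Second, suppose that $\|U\|_p\le C_pu$ for all $p$. By Markov's inequality, $|U|\le\Lambda u$ except with a probability that decays faster than every power of $N$. Here $\Lambda=N^{o(1)}$ has an exponent that tends to zero slowly enough. An index $x$ is \emph{typical} if this bound holds for all the polynomially many variables attached to it below. These include the unweighted sums~\eqref{eq:mom} over intervals in $[x-3N,x+3N]$. They also include the linear forms in the $\varepsilon_j$ that appear in the proofs, for every possible value of the cell lengths involved, with $u$ the $\ell^2$ norm of the coefficients.

The error terms of a cell are dominated by polynomially many variables that do not depend on the coalescer and have polynomially bounded moments. By Cauchy--Schwarz, atypical indices contribute less than every power of $N$ to their averages. We omit these contributions and treat all cuts as typical.

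A cell is \emph{regular} if $x$ is a true cut, $|W_x-P|\le N^\gamma$, and the wake-up that serves $x$ is ordered before $A_{x+m_1}$. Let $v=W_x-P$ for regular cells and $v=0$ for irregular ones. Regularity and $v$ are $\F_{x+m_1-1}$-measurable. Finally, put
\[
\Xi_x=\sum_{i=x}^{x+N-1}X_i=\sum_{m\ge1}g_m\varepsilon_{x+N-m},\qquad g_m=\sum_{j=m-N}^{m-1}b_j .
\]

\begin{lemma}
\label{lem:cells}
We have
\begin{equation}
\label{eq:counts}
\av1=1-\frac{\av w}N,\qquad\av{|w|}\le C(1+\En)N^H,\qquad\av{\ind_{\mathrm{irr}}}\le C(1+\En)N^{H-1}.
\end{equation}
There is $\delta>0$ such that a regular cell ends at a true cut, has $|w|\le CN^\gamma$, and satisfies
\begin{equation}
\label{eq:w}
|aw-(v-\Xi_x)|\le N^{H-\delta}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The cell lengths add up to $n$, up to a boundary term, which gives the first identity. Combining it with $|w|\le N^H+w^2N^{-H}$ gives the second bound.

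If $W_x\le3P/2$, the recursion~\eqref{eq:lindley} would become negative within $2N$ steps, so the cell ends at a true cut. Any cell that ends at a true cut satisfies
\[
aw=W_x-P-\sum_{x\le i<x'}Y_i+O(\Lambda).
\]
For a regular cell this gives $|w|\le CN^\gamma$. The sum then differs from $\Xi_x$ by $O(\Lambda N^{\gamma H}+\Lambda N^{H'})$, which proves~\eqref{eq:w}.

We have $A_{x+m_1}-A_x\ge P+2N^\gamma-\Lambda N^H$, so the third condition of regularity follows from the first two. An irregular cell that starts at a true cut therefore has $|W_x-P|>N^\gamma$, and hence $|w|\ge N^\gamma/(2a)$. One that starts at a virtual cut follows a cell with $w=2N$. Since $N^{-2\gamma}\av{w^2}=\En N^{H-1}$, the last bound in~\eqref{eq:counts} follows.
\end{IEEEproof}

From now on, $\theta=\min(\delta,1-H)/3$ and $q_0=N^{1-\theta}$.

\subsection{Predictability of the Cycles}

For a cut $x$, let $r^{(x)}$ be the rank sequence that would result if all cells from $x$ onwards had length $N$. So $r_i^{(x)}=r_i$ for $i<x$, and $r^{(x)}_i=1+((i-x)\bmod N)$ for $i\ge x$. For a cell $[x,x')$, with $z=x+N$,
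\begin{equation}
\label{eq:shift}
r_i^{(x')}-r_i^{(x)}=N\sum_{l\ge0}\bigl(\ind\{i\ge z+lN\}-\ind\{i\ge x'+lN\}\bigr)-w\ind\{i\ge x'\}.
\end{equation}
Let $x(t)$ be the last cut not exceeding $t$, with $x(t)=0$ for $t<0$.

\begin{lemma}
\label{lem:predict}
For each integer $q\ge1$ there are $\F_{i-2q}$-measurable variables $\hat r_i\in[0,4N]$ such that
\[
\pi_q:=\frac1{4Nn}\sum_{i=0}^{n-1}\E|r_i-\hat r_i|\le
\begin{cases}
(1+\En)N^{-1+o(1)}q^H&\text{if }q\le2q_0,\\
C(1+\En)N^{H-1}q/q_0&\text{if }q>2q_0.
\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
Write $t=i-2q$. For $q>2q_0$, take $\hat r_i=r_i^{(x(t))}$ and telescope over the cuts in $(t,i]$. The absolute values in~\eqref{eq:shift} add up to at most $2N|w|$ over any $N$ consecutive indices. Also, $r_i$ and $r_i^{(x(i))}$ differ at $w_+$ indices of a cell, by at most $2N$. Each cell thus contributes at most $CN|w|(1+q/N)$ to the total error. The bound follows from~\eqref{eq:counts}.

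For $q\le2q_0$, the indices with $t<0$ are a boundary term. Otherwise let $[x,x')$ be the cell containing $t$. The default prediction is $\hat r_i=i-x+1$. If the cell is regular and $t\ge x+m_1$, then $W_t$ is known, and we forecast the next cut as $\hat x=t+W_t/a$. If $\hat x\le i$, we use $\hat r_i=i-\hat x+1$ instead of the default.

Sum the errors over the indices $t$ of one cell. In an irregular cell the prediction is exact unless $x'\le i$, so the sum is at most $8Nq$. In a regular cell it is exact for $t<x+m_1$, since $x'-x-m_1\ge\rho N/2>2q$. For the other $t$, \eqref{eq:lindley} gives
\[
|\hat x-x'|\le C\Lambda(x'-t)^H .
\]
If $x'-t>4q(2C\Lambda)^{1/(1-H)}$, both $\hat x$ and $x'$ exceed $i$, and the prediction is again exact. If not, $|\hat x-x'|\le u:=N^{o(1)}q^H$. Provided that the next cell is longer than $2q$, the error is then at most $u$ when $|i-x'|>u$, and at most $4N$ otherwise. Its sum is $O(Nu)$.

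A next cell of length at most $2q$ is irregular and adds at most $8Nq$. By~\eqref{eq:counts}, $N\pi_q\le C(1+\En)(u+qN^{H-1})$. Finally, $qN^{H-1}\le q^H$.
\end{IEEEproof}

\subsection{Correlation Between Cycles and Traffic}

We remove the short lags from $b$ by setting $\kappa_m=b_m\min\{1,(m/q_0-1)_+\}$. Then
\begin{equation}
\label{eq:kappa}
|\kappa_m|\le C\max(m,q_0)^{d-1},\qquad|\kappa_{m+1}-\kappa_m|\le C\max(m,q_0)^{d-2}.
\end{equation}
Define
\[
\psi_m=\sum_{l\ge0}\sum_{u=0}^{N-1}(\kappa_{m+lN}-\kappa_{m+lN+u}),\qquad
\Psi_x=\sum_{m\ge1}\psi_m\varepsilon_{x+N-m}.
\]
By~\eqref{eq:kappa}, $|\psi_m|\le CN\max(m,q_0)^{d-1}$ for all $m\in\mathbb Z$, and so $\|\Psi_x\|_2\le CN^{H+\theta}$.

\begin{lemma}
\label{lem:noise}
The difference between $\frac Nn\E\sum_{i=0}^{n-1}r_iY_i$ and $\av{w\Psi_x}$ is small.
\end{lemma}

\begin{IEEEproof}
Write $Y_i=X_i^\kappa+U_i$, with $X_i^\kappa=\sum_m\kappa_m\varepsilon_{i-m}$.

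\emph{The remainder $U$.} Decompose $U_i$ into $\Pi_iU_i$ and the terms $U_i^q=\sum_{q\le m<2q}\Pi_{i-m}U_i$ for $q=1,2,4,\ldots$ We have $\E[r_i\Pi_iU_i]=0$ and $\E[\hat r_iU_i^q]=0$. Hölder's inequality gives
\[
\Bigl|\frac Nn\,\E\sum_{i=0}^{n-1}r_iU_i^q\Bigr|\le4N^2\pi_q^{1-1/p}\|U_0^q\|_p .
\]
For $q\le2q_0$, Burkholder's inequality gives $\|U_0^q\|_p\le C_pq^{H-1}$. By Lemma~\ref{lem:predict}, these terms total at most $C_p(1+\En)N^{1+1/p+o(1)}q_0^{2H-1}$. This is small if we fix $p$ with $1/p<\theta(2H-1)$.

For $q>2q_0$, we have $\kappa_m=b_m$ at all the lags involved, so $\|U_0^q\|_2\le Cq^{2H-2}$. Take $p=2$ and use $\pi_q^{1/2}\le\pi_q^{1-H}$, which holds because $\pi_q\le1$. The series in $q$ is geometric and totals at most
\[
C(1+\En)N^{2-(1-H)^2}q_0^{2H-2}=C(1+\En)N^{2H-(1-H)(1-H-2\theta)},
\]
which is small.

\emph{The linear part.} Let $\bar r=(N+1)/2$ and define the potential
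\[
\Phi_t=\sum_{j<t}\alpha_j(x(t))\,\varepsilon_j,\qquad\alpha_j(x)=\sum_{i\ge0}(r_i^{(x)}-\bar r)\,\kappa_{i-j}.
\]
The sequence $r^{(x)}-\bar r$ is eventually periodic with mean zero. Summation by parts and~\eqref{eq:kappa} show that the series for $\alpha_j$ converges and that $\alpha_j$ is square summable over $j<t$.

The difference $\Phi_n-\sum_{i=0}^{n-1}(r_i-\bar r)X_i^\kappa$ is one of $3N$ linear forms, selected by $n-x(n)$. Their variances are bounded in $n$, so this is a boundary term. The increment $\Phi_{t+1}-\Phi_t$ consists of $\alpha_t(x(t))\varepsilon_t$, which has mean zero, and of the jump
\[
\sum_{j<x'}\bigl(\alpha_j(x')-\alpha_j(x)\bigr)\varepsilon_j
\]
when $t+1=x'$ ends a cell $[x,x')$. Since $\E\Phi_0=\E X_i^\kappa=0$, it remains to compare this jump with $w\Psi_x$.

Put $m=x+N-j>-2N$. By~\eqref{eq:shift},
\[
\alpha_j(x')-\alpha_j(x)-w\psi_m=N\sum_{l\ge0}\sum_{u=0}^{w-1}(\kappa_{m+lN+u}-\kappa_{m+lN})+w\sum_{u=0}^{w-1}\kappa_{m+u},
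\]
where $\sum_{u=0}^{w-1}$ means $-\sum_{u=w}^{-1}$ if $w<0$. The right side is $O(w^2Nq_0^{d-2})$ for $m\le2N$ and $O(w^2m^{d-1})$ for $m>2N$. Its $\ell^2$ norm is therefore $O(w^2N^{H-1+2\theta})$.

Replacing the range $j<x'$ by $j<x+N$ changes the coefficients $w\psi_m$ by a vector of norm at most
\[
C|w|^{3/2}N^{d+\theta}\le CN^{\theta-(1-H)/2}(w^2+N^{2H}).
\]
As $2\theta<1-H$, the jump at a typical cell is $w\Psi_x+o(w^2+N^{2H})$. The average of this error is small.
\end{IEEEproof}

\subsection{Traffic Seen at the Cuts}

The coalescer chooses its cuts, so it could try to place them where the traffic is favorable. The next lemma limits this selection effect.

\begin{lemma}
\label{lem:select}
Let $U_x=\sum_{m\ge1}f_m\varepsilon_{x+N-m}$, with $f$ deterministic and extended by zero. Suppose that, for some fixed $\eta>0$, all $1\le u\le N$ and all $L\ge1$,
\begin{equation}
\label{eq:holder}
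\|f\|_2\le CN^H,\qquad\|f_{\cdot+u}-f\|_2\le CN^H(u/N)^\eta,\qquad\|f\ind_{\{m>LN\}}\|_2\le CN^HL^{-\eta}.
\end{equation}
Then $\av{U_x^2}-\|f\|_2^2$ and $N^H\av{U_x}$ are small.
\end{lemma}

\begin{IEEEproof}
Take $L=\lceil N^{(1-H)/4}\rceil$ and let $y$ be the cut $L$ cells before $x$. The difference $x-y-LN$ is a sum of $L$ excess lengths. By~\eqref{eq:counts}, the cells for which it exceeds $N^\gamma$ in absolute value have total weight at most $C(1+\En)N^{-(1-H)/4}$ in $\av\cdot$. They can be ignored, since all the linear forms involved are $O(\Lambda N^H)$.

Let $\tilde U_y$ be the part of $U_{y+LN}$ that involves the $\varepsilon_j$ with $j\ge y$. For the remaining cells, \eqref{eq:holder} gives $|U_x-\tilde U_y|\le N^{H-\eta'}$ for some $\eta'>0$. For each deterministic $y$, the variable $\tilde U_y$ is independent of the event that $y$ is a cut. It has mean zero and variance $\|f\|_2^2+o(N^{2H})$. Summing over $y$ and using~\eqref{eq:counts} proves both claims.
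\end{IEEEproof}

Write $\Xi_x=\Xi'_x+\Xi_x''$ and $\Psi_x=\Psi'_x+\Psi_x''$, where a single prime collects the terms with $m>N-m_1$. The singly primed parts are $\F_{x+m_1-1}$-measurable. The doubly primed parts are centered and independent of that $\sigma$-field. Note that $N-m_1\sim\rho N$.

Condition~\eqref{eq:holder} holds for $R_x^X$, $\Xi_x$, $\Xi_x'$ and $\Psi'_x$, and hence for their linear combinations. The coefficients of the first two are convolutions of $b$ with a sequence of $\ell^2$ norm $O(\sqrt N)$, and $\|b_{\cdot+u}-b\|_1\le Cu^d$. For $m\ge\rho N/2$ we have $|\psi_{m+1}-\psi_m|\le Cm^{d-1}$. Truncation at $N-m_1$ adds $O(N^d\sqrt u)$ to the norm of a shift difference. This proves the middle bound. The other two hold because all four coefficient sequences are $O(N^d\min\{1,s^{d-1}\ln(e+s)\})$, where $s=m/N$.

As $m/N\to s>0$, Riemann sums give $g_m/(\beta N^d)\to g(s)$ and $\psi_m/(\beta N^d)\to\psi(s)$. The coefficients of $R_x^X$, divided by $\beta N^d$, converge in the same way to $k_h(s)\ind\{s>\rho\}$ for $s\neq\rho$. The bound just given and $|g_m\psi_m|\le CNm^{2d-1}$ justify passing from sums to integrals below.

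\subsection{Completing the Square}

\begin{proposition}
\label{prop:square}
Let $G_x=\Xi_x'-\Psi_x'$. Up to a small error, every causal coalescer satisfies
\begin{equation}
\label{eq:square}
\Lg\ge\frac1{2a}\av{(v-G_x)^2}+\frac a4\av{w^2\ind_{\mathrm{irr}}}-\frac{\sigma^2K}{2a}N^{2H}.
\end{equation}
Moreover, for large $N$,
\begin{equation}
\label{eq:coercive}
\av{w^2}\le C\bigl(\av{(v-G_x)^2}+\av{w^2\ind_{\mathrm{irr}}}+N^{2H}\bigr).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Summing~\eqref{eq:lindley} over a cell gives
\begin{equation}
\label{eq:celldelay}
\sum_{x\le i<x'}W_i=\frac a2(N+w)^2+\sum_{x\le i<x'}r_iY_i+(N+w)W_{x'-1}+O(\Lambda N).
\end{equation}
The term in $W_{x'-1}$ is nonnegative, and it is $O(\Lambda N)$ if $x'$ is a true cut. Note that $\Lambda N=o(N^{2H})$. Every true cut requires a wake-up. Hence~\eqref{eq:L} and Lemma~\ref{lem:noise} give $\Lg\ge\av e$ up to a small error, where
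\[
e=\frac a2w^2-\frac{aN^2}2\ind\{x'\text{ virtual}\}+w\Psi_x .
\]

Put $w_0=(v-\Xi_x)/a$ and $e_0=\frac a2w_0^2+w_0\Psi_x$. In a regular cell, \eqref{eq:w} gives
\[
|e-e_0|\le CN^{H-\delta}(|w|+\Lambda N^{H+\theta}),
\]
whose average is small. A cell with a virtual end has $w=2N$, so in every cell
\[
e\ge\tfrac{3a}8w^2+w\Psi_x\ge\tfrac a4w^2-C\Psi_x^2 .
\]
In an irregular cell, $\Psi_x^2$ and $|e_0|$ are $O(\Lambda^2N^{2H+2\theta})$. By~\eqref{eq:counts}, their total contribution is small. Thus $\Lg\ge\av{e_0}+\frac a4\av{w^2\ind_{\mathrm{irr}}}$ up to a small error.

Now write the average over cells as a sum over deterministic $x$, and condition each term on $\F_{x+m_1-1}$. This gives
\[
2a\av{e_0}=\av{(v-G_x)^2}-\av{(\Psi_x')^2}+\av1\,\E\bigl[(\Xi_0'')^2-2\Xi_0''\Psi_0''\bigr].
\]
By Lemma~\ref{lem:select} and~\eqref{eq:counts}, the last two terms equal, up to a small error, $\beta^2N^{2H}$ times
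\[
-\int_\rho^\infty\psi^2+\int_0^\rho(g^2-2g\psi)=-\int_\rho^\infty(g-\psi)^2=-c_HK .
\]
The first equality uses Lemma~\ref{lem:kernel}. Since $\sigma^2=\beta^2c_H$, this proves~\eqref{eq:square}.

Finally, $aw_0=(v-G_x)-\Psi_x'-\Xi_x''$, and $\av{(\Psi_x')^2}+\av{(\Xi_x'')^2}\le CN^{2H}$ up to a small error. Together with~\eqref{eq:w}, this gives~\eqref{eq:coercive} up to a small error. That error is $o(\av{w^2}+N^{2H})$ and can be absorbed.
\end{IEEEproof}

\section{Minimum Energy Consumption for a Large Target Delay}
\label{sec:bound}

\subsection{Performance of Linear Coalescers}

\begin{theorem}
\label{thm:linear}
Under Assumption~\ref{as:traffic}, consider a family of coalescers with filter $h$. The limits that define its average delay $\tau_N$ and its average inactive period $D_N$ exist. As $N\to\infty$, $D_N=aN+o(N^H)$ and
\[
D_N=2\tau_N+\bigl(K_h+o(1)\bigr)\frac{\sigma^2}{a^{2H}}(2\tau_N)^{2H-1}.
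\]
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:lindley}, $W_i$ is at most the stationary variable
\[
\tilde W_i=\sup_{x\le i}\Bigl[V_x-\sum_{x\le j<i}(a+Y_j)\Bigr].
\]
A union bound with~\eqref{eq:mom}--\eqref{eq:linear} gives $\Pr(\tilde W_i>P+t)\le C_pt^{1-p(1-H)}$ for $t\ge P/2$ and large $p$.

\emph{Existence of the limits.} Fix $N$. Let $F(x)>x$ be the first frame of the next cycle if a cycle starts at $x$. The length $F(x)-x$ and the total delay of this cycle are stationary, ergodic and integrable. Let $\mathcal B=\bigcap_mF^m(\mathbb Z)$. Each integer has finitely many preimages, so $F$ maps $\mathcal B$ onto itself. By stationarity, the mean number of preimages of $0$ in $\mathcal B$ is $\Pr(0\in\mathcal B)$. So $F$ is a bijection of $\mathcal B$, and shifting the traffic by $F(0)$ preserves $\Pr(\,\cdot\mid0\in\mathcal B)$. Birkhoff's theorem gives convergence of the averages along all orbits in $\mathcal B$.

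The orbit of $0$ has positive lower density. Indeed, for a large constant $L$, the jumps longer than $L$ that start in $[0,n)$ eventually have total length below $n/2$. The density of $F^m(\mathbb Z)\setminus\mathcal B$ tends to zero as $m$ grows, so this orbit must enter $\mathcal B$. The averages therefore converge almost surely. They also converge in mean, because $W_i\le\tilde W_i$ and $M_n\le n$.

\emph{Expansion.} Add to the definition of a typical index the condition $\tilde W_x\le3P/2$ and the bounds that correspond to~\eqref{eq:R} and~\eqref{eq:linear}. By the proof of Lemma~\ref{lem:cells}, a cell with a typical start ends at a true cut, and a typical true cut starts a regular cell. So irregular cells and virtual cuts occur only within $3N$ of an atypical index. Since $W_i\le\tilde W_i$, they contribute negligibly, also to~\eqref{eq:celldelay}.

There is exactly one wake-up per true cut. Thus~\eqref{eq:square} holds with equality up to a small error, and its second term is negligible. In regular cells, $v=R_x^X+O(N^{H-\eta'})$ for some $\eta'>0$. Lemma~\ref{lem:select}, applied to $R_x^X-G_x$, gives
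\[
\av{(v-G_x)^2}=\beta^2N^{2H}\int_\rho^\infty(k_h-k)^2
\]
up to a small error. Then~\eqref{eq:coercive} shows that $\En=O(1)$, and so
\[
\Lg=-\bigl(K_h+o(1)\bigr)\frac{\sigma^2}{2a}N^{2H}.
\]
By~\eqref{eq:w} and the first-moment part of Lemma~\ref{lem:select}, $\av w=o(N^H)$. Hence~\eqref{eq:counts} gives $D_N=P+o(N^H)$. Letting $n\to\infty$ in~\eqref{eq:L},
\[
\frac{\Lg}{N}\to\tau_N+\frac{P^2}{2D_N}-P=\tau_N-\frac{D_N}2+\frac{(D_N-P)^2}{2D_N}.
\]
The last term is $o(N^{2H-1})$. The expansion follows, since $2\tau_N\sim aN$.
\end{IEEEproof}

\subsection{The Limit Over All Causal Coalescers}

\begin{theorem}
\label{thm:main}
In the model of Sect.~\ref{sec:model}, for fixed traffic that satisfies Assumption~\ref{as:traffic}, expansion~\eqref{eq:main} holds. Equivalently, as $\tau\to\infty$, the infimum of the consumption over all causal coalescers with $\overline W\le\tau$ is
\[
\varphi^*(\tau)=\rho+(1-\rho)\varphi_{\mathrm{off}}
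+(1-\rho)(1-\varphi_{\mathrm{off}})\frac{T_{\mathrm s}+T_{\mathrm w}}{2\tau}
\Bigl[1-\bigl(K+o(1)\bigr)\frac{\sigma^2}{a^{2H}}(2\tau)^{2H-2}\Bigr].
\]
The filter-based coalescer with filter $h^*$ attains this expansion when $N$ is drawn once, at time $0$, from two suitable consecutive values.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:coercive}, the two nonnegative terms in~\eqref{eq:square} absorb the part of the small error that is proportional to $\En$. So, uniformly over causal coalescers,
\[
\Lg/N\ge-\Delta_N,\qquad\Delta_N=\bigl(K+o(1)\bigr)\frac{\sigma^2}{2a}N^{2H-1}.
\]
Take $N=\lceil2\tau/a\rceil$ and a coalescer with $\overline W\le\tau$. Letting $n\to\infty$ gives $P^2/(2D)\ge P-\tau-\Delta_N\ge P/2-\Delta_N$. Therefore
\[
D\le\frac{P^2}{P-2\Delta_N}=2\tau+(2+o(1))\Delta_N ,
\]
which is the upper bound in~\eqref{eq:main}.

For the lower bound, use Theorem~\ref{thm:linear} with $h^*$. Lemma~\ref{lem:kernel} gives $K_{h^*}=K$. Let $N$ be the largest integer with $\tau_N\le\tau$. Choose between $N$ and $N+1$ with the probabilities that make the average delay equal to $\tau$. The resulting $D$ is the corresponding weighted harmonic mean of $D_N$ and $D_{N+1}$. It differs from their weighted arithmetic mean by $O((D_{N+1}-D_N)^2/N)=o(N^{2H-1})$. By Theorem~\ref{thm:linear}, the arithmetic mean has expansion~\eqref{eq:main}.
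\end{IEEEproof}

\section{Evaluation}
\label{sec:eval}

We now compute $K_h$ for the usual techniques. For the two size-based ones, we assume in addition that the $S_n$ are i.i.d. Sums of $n$ terms $I_i-1/\lambda$ and of $n$ terms $Y_i$ then differ by $O(\sqrt n)$ in every $L^p$. Write $\bar\rho=1-\rho$.

\subsection{Time-based Coalescing}

A timer has $V_x=P$, so its filter is $0$ and
\[
K^{\mathrm{tb}}=0 .
\]
A bounded stationary correction does not change this value. This covers the dynamic timer formula of~\cite{source} when its rate estimates use a fixed number of past frames and are confined to a compact set of positive, stable rates.

\subsection{Static Size-based Coalescing}

With threshold $Q$, let the wake-up be ordered at $\max(A_{x+Q-1},A_x+T_{\mathrm s})$, so that the sleep transition is always complete. For $Q=\lceil\lambda P\rceil$, \eqref{eq:mom} shows that the filter is $\ind_{(0,\bar\rho]}$. Then $k_h$ is the kernel of $U=B(\bar\rho)$, and $C_U(t)=\frac12(\bar\rho^{2H}+t^{2H}-(t-\bar\rho)^{2H})$ for $t\ge1$. Insert into~\eqref{eq:cov} the Euler--Maclaurin expansion
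\[
\sum_{l=0}^{M-1}(l+u)^{2H-1}=\zeta(1-2H,u)+\frac{(M+u)^{2H}}{2H}-\frac{(M+u)^{2H-1}}2+o(1).
\]
Since $K_h=2c_H^{-1}\int_\rho^\infty k_hk-\mathrm{Var}\,U$, we obtain
\[
K^{\mathrm{sb}}=2H\bigl[\zeta(1-2H,\rho)-\zeta(1-2H,1)\bigr].
\]

\subsection{Adaptive Size-based Coalescing}

In~\cite{source}, the threshold is proportional, to leading order, to the arrival rate measured over the last cycle. We analyze the version that measures it over the last $N$ frames:
\[
Q=\bigl\lceil P\min\{2\lambda,\,N/(A_x-A_{x-N})\}\bigr\rceil .
\]
With $\Sigma=A_x-A_{x-N}-N/\lambda$, we have $Q/\lambda=P-\bar\rho\Sigma+O(1+\Sigma^2/N)$. At typical indices $Q-\lambda P=O(\Lambda N^H)$. The randomness of $Q$ thus changes the sum of the centered interarrival times by at most $N^{H^2+o(1)}$. So the filter is $\ind_{(0,\bar\rho]}-\bar\rho\ind_{(\bar\rho,1+\bar\rho]}$, and $k_h$ is the kernel of $B(\bar\rho)+\bar\rho B(-1)$.

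For $U=-B(-1)$ we have $C_U(t)=\frac12((t+1)^{2H}-t^{2H}-1)$ for $t\ge0$, and the limit in~\eqref{eq:cov} is $H-\frac12$. Expanding the variance gives
\[
K^{\mathrm{ad}}=K^{\mathrm{sb}}+\bar\rho\bigl[(1+\bar\rho)^{2H}-\bar\rho^{2H}-2H-\bar\rho\bigr].
\]

\subsection{Comparison with the Optimum}

All three constants are strictly below $K$ for every $H\in(1/2,1)$ and $\rho\in(0,1)$. Indeed, $k$ is not identically zero on $(\rho,\infty)$ and is smooth at $\rho$, while both size-based kernels equal $(s-\rho)^d$ just to the right of $\rho$.

The differences become large at light loads. From $\zeta(z,s)=s^{-z}+\zeta(z,s+1)$ we find, as $\rho\to0$ with $H$ fixed,
\[
K\sim\frac{d^2}{(2-2H)c_H}\,\rho^{2H-2}\to\infty,\qquad
K^{\mathrm{sb}}\sim2H\rho^{2H-1}\to0,\qquad
K^{\mathrm{ad}}\to4^H-2-2H<0 .
\]
The last expression is negative because it is convex in $H$, equals $-1$ at $H=1/2$ and vanishes at $H=1$. These limits concern the constants, so $\tau$ tends to infinity before $\rho$ tends to zero.

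\section{Recommendations}
\label{sec:recommend}

For the traffic considered here and large targets, the timer recommended in~\cite{source} is optimal to first order. The best coalescer reduces its transition energy by a fraction of order $\tau^{2H-2}$. This fraction vanishes, but slowly when $H$ is close to one.

When this saving matters, the timer should be corrected with the filter~\eqref{eq:hstar}. Its shape depends only on $H$ and $\rho$, and not on the distributions of interarrival times and frame sizes.

At light loads, a queue threshold is a poor substitute for the filter. As $u\to0$, the limit in~\eqref{eq:hstar} tends to $-\zeta(1-d,\rho)$, which is negative for small $\rho$. The optimal coalescer therefore responds to a very recent burst by postponing the wake-up, whereas a threshold brings it forward. Adapting the threshold to the rate of the last $N$ frames makes it worse than a plain timer at these loads.

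\section{Conclusions}
\label{sec:conclusions}

For long-range dependent traffic that satisfies Assumption~\ref{as:traffic}, we have found the energy--delay limit of causal EEE coalescing to second order in a large target delay, together with a coalescer that attains it. The loss of a linear coalescer is given by the squared distance between its kernel and the optimal one.

The results are asymptotic and give no numerical guarantee at a particular target. They do not cover heavy-tailed interarrival times, long memory produced by a few heavy-tailed on/off sources, or interfaces that stay awake with an empty buffer. These cases are left open.

\end{document}
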